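# PAC-Reasoning up to a Few Exceptional Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of false facts that an arbitrary inference procedure, including unrestricted classical inference, derives from adversarially masked relational data. Let a training example on $n$ constants and a test example on $u<n$ constants be drawn uniformly from one hidden structure, and let the procedure come from a finite class $\mathcal H$. With probability $1-\delta$, the number of test errors is at most the number of training errors under the worst mask, plus the largest number of conclusions lost when $t=\lfloor \ln(|\mathcal H|/\delta)/\ln(n/u)\rfloor$ constants are deleted from the evidence. This covers sparse data and proofs of any length, and $t$ is asymptotically optimal. An analogous bound holds for examples collected by a mixing Markov chain, if the training run is longer by a constant factor. We also prove a converse for uniform sampling, masks that may hide constants, and equality-free universal theories that hold on the training example: every valid error bound that ignores the names of constants must hold in all models with logarithmically many exceptional constants.

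## 1 INTRODUCTION

This paper asks when facts inferred from imperfect logical rules can be trusted. Kuželka, Wang, Davis and Schockaert [12] posed the question in a model where one training example and one test example are sampled from a hidden relational structure, and an adversary masks part of the test example. They observed that an almost perfect rule can make classical inference wrong almost everywhere. They therefore introduced two weaker relations, $k$-entailment and voting entailment, whose proofs involve at most $k$ constants, and obtained PAC bounds for these.

Their analysis leaves three problems open. The first is to determine which other inference systems have non-vacuous bounds. The second is to exploit sparsity: their bounds scale with the number of possible tuples, which can far exceed the number of facts. The third is to go beyond uniform sampling of constants, which sees few relations in a large sparse structure.

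Our main result addresses all three when the test sample is smaller than the training sample. With high probability, every inference procedure in a finite class satisfies

$$\text{test errors}\ \le\ \text{worst-mask training errors}\ +\ \text{most conclusions lost by deleting } t \text{ constants}.$$

Both terms on the right are determined by data that the reasoner has. Under uniform sampling, $t$ is logarithmic in the size of the class and in the inverse failure probability, and otherwise depends only on the ratio of the sample sizes. It does not depend on the number of variables in the rules, the length of proofs, or the hidden structure. For examples collected by a Markov chain, $t$ also grows linearly with the mixing time and the number of constants revealed per step.

We then show that the second term cannot be avoided. Fix an equality-free universal theory that holds on a uniformly sampled training example, and allow masks to hide constants. Consider inference systems and error bounds that are invariant under renaming of constants. A bound is valid if it holds in all models with $t$ exceptional constants. It is valid only if it holds, on every piece of evidence, in all models with $t'$ exceptional constants. For size ratios of at most $1/2$, the numbers $t$ and $t'$ agree up to rounding and a factor of three, and in an explicit range of parameters they are equal.

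For test examples larger than the training example, we give a bound under uniform sampling for proofs with boundedly many constants. It also benefits from sparsity.

**Technical contributions.** Taking the worst case over masks makes the error count a monotone function of the sampled set. We prove two concentration inequalities that use nothing but this monotonicity: (i) one for uniform sampling, by showing that the bad train–test splits form an intersecting family, and (ii) one for Markov chains, by aligning two runs of the chain. Both are relatives of a one-sided inequality of Talagrand for product measures [17].

## 2 PRELIMINARIES

We work in a function-free first-order language with finitely many predicates, each of arity at least one. A *theory* is a finite set of universal sentences without constants. It is *definite* if it is equality-free and each sentence says that a conjunction of atoms implies an atom.

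An *example* $\Delta=(\mathcal A,\mathcal C)$ consists of a finite domain $\mathcal C$ of constants and the set $\mathcal A$ of ground atoms over $\mathcal C$ that are true. The *fragment* $\Delta\langle S\rangle$ is its restriction to $S\subseteq\mathcal C$, and $\Delta-D$ abbreviates $\Delta\langle\mathcal C\setminus D\rangle$. A theory that holds in an example holds in all its fragments. For a set $L$ of ground literals over $\mathcal C$, let $\mathcal F(L,\Delta)$ be the set of those that are false in $\Delta$. As in [12], $Q_{\Delta,k}(\Phi)$ is the fraction of size-$k$ fragments of $\Delta$ that satisfy $\Phi$.

## 3 PROBLEM SETTING

We use the model of [12], with general inference systems and an additional sampling design.

**Definition 1 (Masking).** A *view* of $\Delta=(\mathcal A,\mathcal C)$ is a pair $E=(\mathcal E,S)$, where $S\subseteq\mathcal C$ and $\mathcal E$ is a set of ground literals over $S$ that are true in $\Delta$. The view $E\langle W\rangle$ has domain $S\cap W$ and keeps the literals over that domain, and $E-D=E\langle S\setminus D\rangle$. A *masking process* $\kappa$ assigns a view to every example.

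Thus a mask may hide constants as well as literals.

**Definition 2 (Inference system).** An *inference system* $I$ maps every view $(\mathcal E,S)$ to a set of ground literals over $S$. Its *error* on an example is
$$\operatorname{err}_I(\Delta)=\max\{|\mathcal F(I(E),\Delta)| : E\text{ is a view of }\Delta\}.$$

We do not require $I$ to be monotone, so MAP inference with a fixed tie-breaking rule qualifies. A system that draws only classical consequences of $\Phi$ and the evidence has error zero on models of $\Phi$. Two systems will recur.

- *Forward chaining* $\mathrm{FC}_\Phi$, for definite $\Phi$, returns the least model of $\Phi$ on $S$ containing the positive literals of $\mathcal E$. Its worst mask reveals everything. Hence $\operatorname{err}_{\mathrm{FC}_\Phi}(\Delta)$ is the number of new atoms obtained by closing $\mathcal A$ under the rules.
- *$k$-entailment* [12] returns a literal $\ell$ if some $W\subseteq S$ of size at most $k$ contains the constants of $\ell$, and $\Phi$ together with $E\langle W\rangle$ is consistent and entails $\ell$.

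**Definition 3 (Learning setting).** There is a hidden example $\aleph$ with domain $\mathcal C_\aleph$. The reasoner receives the training example $\Upsilon=\aleph\langle\mathcal C_\Upsilon\rangle$ and a view of the test example $\Gamma=\aleph\langle\mathcal C_\Gamma\rangle$. The domains arise in one of two ways.

- In the *uniform design*, $\mathcal C_\Upsilon$ and $\mathcal C_\Gamma$ are uniform subsets of $\mathcal C_\aleph$ of sizes $n$ and $u$. They are either independent or conditioned to be disjoint.
- In a *crawl*, each state of a finite Markov chain reveals a fixed set of at most $b$ constants. The chain has *mixing time* at most $T$, meaning that the $T$-step distributions from any two states are within total variation distance $1/2$. The sets $\mathcal C_\Upsilon$ and $\mathcal C_\Gamma$ consist of the constants revealed by runs $Y_1,\dots,Y_n$ and $X_1,\dots,X_u$. The starting states $Y_0$ and $X_0$ may have arbitrary distributions.

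## 4 REASONING WITH EXCEPTIONS

This section introduces the quantities that appear in our bounds. It involves no sampling.

### 4.1 FRAGILE CONCLUSIONS

**Definition 4 (Fragility).** For a view $E=(\mathcal E,S)$ and a set $L$ of ground literals over $S$, let
$$\operatorname{frag}_t(L,I,E)=\max_{D\subseteq S,\ |D|\le t}|L\setminus I(E-D)|.$$

Here $L$ is the set of conclusions that the reasoner decides to assert, typically a subset of $I(E)$.

**Example 1.** The rule $\textit{rare}(X)\wedge e(X,Y)\Rightarrow\textit{rare}(Y)$ is used in [12] to show how classical inference fails. The evidence is an $e$-path on $u$ constants, the first of which is rare. Forward chaining labels the other $u-1$ constants. Deleting the first constant removes all these conclusions, so $\operatorname{frag}_1=u-1$.

**Example 2.** Keep the rule, but arrange the constants in layers of size $t+1$. Let the first layer be rare, and let $e$ link every constant to all constants of the next layer. Deleting $t$ constants empties no layer, so the conclusions of forward chaining have $\operatorname{frag}_t\le t$. Their proofs are nevertheless arbitrarily long, and $k$-entailment stops at layer $k$.

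Fragility can be bounded without enumerating the sets $D$. Call $W_\ell\subseteq S$ a *support* of $\ell$ if $\ell\in I(E\langle W\rangle)$ for all $W\supseteq W_\ell$. For forward chaining, the constants in any derivation of $\ell$ form a support. Given a support for each $\ell\in L$, the *load* of a constant $c$ is the number of $\ell\in L$ with $c\in W_\ell$.

**Proposition 3.** *Let $E$ be a view of $\Gamma$, let $L$ be a set of ground literals over its domain, and let $|D|\le t$. Then*
$$|\mathcal F(L,\Gamma)|\le\operatorname{err}_I(\Gamma-D)+\operatorname{frag}_t(L,I,E).$$
*If every literal of $L$ is given a support, the last term is at most the sum of the $t$ largest loads.*

*Proof.* Since $E-D$ is a view of $\Gamma-D$, at most $\operatorname{err}_I(\Gamma-D)$ literals of $I(E-D)$ are false. Every other false literal of $L$ lies in $L\setminus I(E-D)$. A literal can lie in this set only if $D$ meets its support. ∎

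### 4.2 MODELS WITH EXCEPTIONS

Fragility has a semantic counterpart that refers to no proof system.

**Definition 5 (Exceptions and risk).** Let $\operatorname{exc}_\Phi(\Delta)$ be the least size of a set $D$ with $\Delta-D\models\Phi$. For a view $E$ with domain $S$, let
$$\operatorname{risk}_t(L,E)=\max\{|\mathcal F(L,\Delta)|:\ \Delta\text{ has domain }S,\ E\text{ is a view of }\Delta,\ \operatorname{exc}_\Phi(\Delta)\le t\},$$
where the maximum of the empty set is $0$.

**Proposition 4.** *Let $\Phi$ be definite, let $E=(\mathcal E,S)$ contain only positive literals, and let $L$ be a set of atoms over $S$ disjoint from $\mathcal E$. Then $\operatorname{risk}_t(L,E)=\operatorname{frag}_t(L,\mathrm{FC}_\Phi,E)$.*

*Proof.* For $D\subseteq S$, let $\Delta_D=(\mathcal E\cup\mathrm{FC}_\Phi(E-D),S)$. Then $E$ is a view of $\Delta_D$ and $\Delta_D-D\models\Phi$. Every example with these two properties contains all atoms of $\Delta_D$. Finally, $\mathcal F(L,\Delta_D)=L\setminus\mathrm{FC}_\Phi(E-D)$. Maximize over $|D|\le t$. ∎

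A *score* is a real function $f$ on subsets of $\mathcal C_\aleph$ with $f(S)\le f(S')$ whenever $S\subseteq S'$.

**Lemma 1.** *The maps $S\mapsto\operatorname{err}_I(\aleph\langle S\rangle)$ and $S\mapsto\operatorname{exc}_\Phi(\aleph\langle S\rangle)$ are scores.*

*Proof.* A view of a fragment is a view of every larger fragment, and theories are preserved under taking fragments. ∎

## 5 PROBABILISTIC BOUNDS

Section 5.1 proves concentration inequalities for arbitrary scores. Section 5.2 applies them when $u<n$, and Section 5.3 when $u\ge n$.

### 5.1 CONCENTRATION INEQUALITIES

One constant can change a score by any amount, so the value of a score need not concentrate. We measure deviations by deletions instead:
$$d_f(X,Y)=\min\{|D|: D\subseteq X,\ f(X\setminus D)\le f(Y)\}.$$
The minimum exists because $f(\emptyset)\le f(Y)$. For the uniform design we need the following classical result.

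**Lemma 2 (Katona [10]).** *Let $1\le j\le r$, and let $\mathcal G$ be a family of $r$-element sets, any two of which share at least $j$ elements. Then at least $|\mathcal G|$ sets of size $r-j$ are contained in members of $\mathcal G$. In particular, $|\mathcal G|\le\binom{N}{r-j}$ on a ground set of size $N$.*

**Theorem 5.** *In the uniform design with $u\le n$, every score $f$ and integer $j\ge1$ satisfy*
$$P[d_f(\mathcal C_\Gamma,\mathcal C_\Upsilon)\ge j]\le(u/n)^j.$$

*Proof.* Condition on the intersection $K$ and the symmetric difference $Z$ of the two domains. Put $u'=u-|K|$ and $n'=n-|K|$. Then $\mathcal C_\Gamma=K\cup S$ and $\mathcal C_\Upsilon=K\cup(Z\setminus S)$, where $S$ is a uniform $u'$-subset of $Z$. Let $\mathcal G$ be the family of those $S$ for which $d_f\ge j$.

Take $S,S'\in\mathcal G$, possibly equal, named so that $f(K\cup(Z\setminus S'))\le f(K\cup(Z\setminus S))$. Deleting $S\cap S'$ from $K\cup S$ leaves a subset of $K\cup(Z\setminus S')$. The score of that subset is therefore at most $f(K\cup(Z\setminus S))$. Since $S\in\mathcal G$, it follows that $|S\cap S'|\ge j$.

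If $j>u'$, this shows that $\mathcal G$ is empty. Otherwise Lemma 2 bounds the conditional probability by
$$\binom{n'+u'}{u'-j}\Big/\binom{n'+u'}{u'}\le\Big(\frac{u'}{n'+1}\Big)^j\le\Big(\frac un\Big)^j.\qquad∎$$

The steps of a crawl are not exchangeable, so it needs a different argument. The next lemma says that any two sets of runs that are not too unlikely contain a nearly nested pair.

**Lemma 3.** *Consider a crawl with $n\ge(1+\eta)u$, where $0<\eta\le1$, and let $\Lambda\ge1/2$. Let $\mathcal Y$ and $\mathcal X$ be sets of state sequences such that*
$$P[(Y_1,\dots,Y_n)\in\mathcal Y]\ge e^{-\Lambda},\qquad P[(X_1,\dots,X_u)\in\mathcal X]\ge e^{-\Lambda}.$$
*Then some member of $\mathcal X$ becomes a subsequence of some member of $\mathcal Y$ after at most $3200\,T\Lambda/\eta$ of its entries are removed.*

*Proof.* A *stride* is a block of $T$ steps. Put $U=\lfloor u/T\rfloor$. The claim is trivial if $U=0$, so assume $U\ge1$ and set
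$$c=\eta/100,\qquad m=\lceil3c^2U/\Lambda\rceil.$$
Let both runs continue forever, and consider only prefixes of positive probability. Let $\varphi(y)$ be the probability that $(Y_1,\dots,Y_n)\in\mathcal Y$, given that the run $Y_1,Y_2,\dots$ begins with $y$. Define $\psi(x)$ likewise from $\mathcal X$. Each is a martingale along its own run.

Call $x$ and $y$ *aligned* if they are non-empty and end in the same state. For any $x$ and $y$, the next strides can be coupled so that they end in the same state with probability at least $1/2$. To do so, couple the end states optimally and fill in the intermediate states by their conditional laws. This also works for empty prefixes, by convexity of total variation distance.

Starting from empty prefixes, we extend $x$ and $y$ while tracking the potential
$$\Psi=\ln\varphi(y)+2\ln\psi(x)-\tfrac c2\,\mathbf 1(x,y\text{ are not aligned}).$$
Initially $\Psi\ge-3\Lambda-c/2$, and always $\Psi\le0$.

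For a random extension, let $\alpha$ and $\beta$ be the factors by which $\varphi$ and $\psi$ change. Suppose that $\mathbb E\alpha=\mathbb E\beta=1$, $\alpha\le1+c$ and $\beta\le1+c'$. Expanding $\mathbb E[(1+c-\alpha)(1+c'-\beta)]\ge0$ gives $\mathbb E[\alpha\beta]\ge1-cc'$. Since $\beta^2\ge2\beta-1$, we obtain
$$\mathbb E[\alpha\beta^2]\ge\mathbb E[\alpha(2\beta-1)]\ge1-2cc'.\tag{1}$$

While $x$ has fewer than $U$ strides, perform the first applicable move among the following four.

*Drop.* If some stride $w$ has $\psi(xw)>(1+c)\psi(x)$, append it to $x$ only. The potential gains at least $2\ln(1+c)-c/2\ge c$.

*Skip.* If some sequence $w$ of at most $m$ strides has $\varphi(yw)>(1+c)\varphi(y)$, append it to $y$ only. The potential gains at least $\ln(1+c)-c/2\ge c/5$.

*Join.* If $x$ and $y$ are not aligned, consider one coupled pair of strides, and let $J$ indicate that it aligns them. No drop or skip applies, so $\alpha,\beta\le1+c$. By (1) and $c\le1/100$,
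$$\mathbb E[\alpha\beta^2J]\ge1-2c^2-(1+c)^3/2\ge0.48.$$
Therefore $\mathbb E[\alpha\beta^2e^{cJ/2}]\ge1-2c^2+0.24c\ge e^{c/5}$. Append an outcome for which the potential gains at least $c/5$, whether or not it aligns the prefixes.

*Copy.* Otherwise $x$ and $y$ are aligned. Consider appending the same random continuation to both, one stride at a time. Stop after the first stride at which one of these conditions holds:

1. this move has appended $m$ strides, or $x$ has reached $U$ strides;
2. $\psi$ has grown by a factor of at least $1+3c$ during this move;
3. a drop is possible from the current $x$.

The continuation has the correct law for both runs, and the stopping time is bounded. Hence $\mathbb E\alpha=\mathbb E\beta=1$. No skip was possible at the start of the move, so $\alpha\le1+c$. Conditions 2 and 3 both failed just before the last stride, so $\beta\le(1+3c)(1+c)\le1+4.03c$. By (1), some outcome has
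$$\alpha(2\beta-1)\ge1-8.06c^2.$$
Append that outcome. The potential loses at most $9c^2$. If condition 2 holds, it loses nothing. Indeed, $\beta^2/(2\beta-1)$ increases for $\beta\ge1$, so in that case
$$\alpha\beta^2\ge(1-8.06c^2)\Big(1+\frac{9c^2}{1+6c}\Big)\ge(1-8.06c^2)(1+8.49c^2)\ge1.$$

All moves keep $\varphi$ and $\psi$ positive. The process terminates, because a skip multiplies $\varphi\le1$ by more than $1+c$ and every other move lengthens $x$.

Let $M$ be the total number of drops, skips and joins. At most $U/m+1$ copies end with condition 1. A copy that ends with condition 3 but not condition 1 is followed by a drop, whose gain $c\ge c/5+9c^2$ pays for it. Consequently,
$$Mc/5\le3\Lambda+c/2+9c^2(U/m+1)\le6.1\Lambda,$$
and so $M\le31\Lambda/c$.

Let $\sigma\le M$ be the number of skips. Joins and copies add at most $U$ strides to $y$. Skips add at most $\sigma m\le\sigma+93cU$ strides. Thus $y$ has length at most $(1+\eta)u+\sigma T\le n+\sigma T$.

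Since $\varphi(y)>0$, we can turn $y$ into a member of $\mathcal Y$, either by extending it or by cutting at most $\sigma T$ final entries. Since $\psi(x)>0$, fewer than $T$ further entries extend $x$ to a member of $\mathcal X$. Remove from this member the added entries, the $M-\sigma$ strides appended by drops and joins, and the entries whose copies were cut from $y$. What remains is a subsequence of the member of $\mathcal Y$. We removed at most $(M+1)T\le3200\,T\Lambda/\eta$ entries. ∎

**Theorem 6.** *In a crawl with $n\ge(1+\eta)u$ and $0<\eta\le1$, every score $f$ and every $\Lambda\ge1/2$ satisfy*
$$P[d_f(\mathcal C_\Gamma,\mathcal C_\Upsilon)>3200\,bT\Lambda/\eta]\le2e^{-\Lambda}.$$

*Proof.* Let $\theta$ be the least value with $P[f(\mathcal C_\Upsilon)\le\theta]\ge e^{-\Lambda}$. Then $P[f(\mathcal C_\Upsilon)<\theta]<e^{-\Lambda}$. Let $\mathcal Y$ be the set of training runs with score at most $\theta$. Let $\mathcal X$ be the set of test runs whose score exceeds $\theta$ after every deletion of at most $3200\,bT\Lambda/\eta$ constants.

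Suppose that $\mathcal X$ has probability at least $e^{-\Lambda}$. Take the two runs given by Lemma 3, and delete from the test run's domain the constants revealed by the removed entries. The training run reveals all remaining constants, so their score is at most $\theta$. This contradicts the definition of $\mathcal X$.

Hence, with probability at least $1-2e^{-\Lambda}$, the test run lies outside $\mathcal X$ and $f(\mathcal C_\Upsilon)\ge\theta$. On this event $d_f$ is at most the stated value. ∎

### 5.2 BOUNDS FOR ARBITRARY INFERENCE SYSTEMS

We can now prove the main bound.

**Theorem 7.** *Let $\mathcal H$ be a finite class of inference systems and let $0<\delta<1$. Assume either*

*(a) the uniform design with $u<n$, and $t=\lfloor\ln(|\mathcal H|/\delta)/\ln(n/u)\rfloor$; or*

*(b) a crawl with $n\ge(1+\eta)u$ and $0<\eta\le1$, and $t=\lfloor3200\,bT\ln(2|\mathcal H|/\delta)/\eta\rfloor$.*

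*With probability at least $1-\delta$, for all $I\in\mathcal H$, all views $E$ of $\Gamma$ and all sets $L$ of ground literals over the domain of $E$,*
$$|\mathcal F(L,\Gamma)|\le\operatorname{err}_I(\Upsilon)+\operatorname{frag}_t(L,I,E).\tag{2}$$
*If $\mathcal H$ is instead a finite class of theories, then with probability at least $1-\delta$, all $\Phi\in\mathcal H$ satisfy $\operatorname{exc}_\Phi(\Gamma)\le\operatorname{exc}_\Phi(\Upsilon)+t$.*

*Proof.* Use the scores of Lemma 1. In case (a), apply Theorem 5 with $j=t+1$. In case (b), apply Theorem 6 with $\Lambda=\ln(2|\mathcal H|/\delta)$. Each score has $P[d_f>t]\le\delta/|\mathcal H|$.

By the union bound, with probability at least $1-\delta$, every $I$ has a set $D$ of at most $t$ constants with $\operatorname{err}_I(\Gamma-D)\le\operatorname{err}_I(\Upsilon)$. Proposition 3 gives (2). For theories, use $\operatorname{exc}_\Phi(\Gamma)\le\operatorname{exc}_\Phi(\Gamma-D)+|D|$. ∎

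The bound is simultaneous. The adversary may therefore see $\Upsilon$, and the reasoner may choose both $I$ and $L$ after seeing the test evidence.

### 5.3 BOUNDS FOR LARGE TEST EXAMPLES

When $u\ge n$, we compare $\Upsilon$ with random fragments of $\Gamma$. This requires supports small enough to fall inside such fragments.

**Theorem 8.** *Assume the uniform design with $4k^2\le n\le u$. Let $\mathcal H$ be a finite class of inference systems. With probability at least $1-\delta$, for all $I\in\mathcal H$, all views $E$ of $\Gamma$, and all $L\subseteq I(E)$ with chosen supports of size at most $k$,*
$$|\mathcal F(L,\Gamma)|\le4(u/n)^k\big(\operatorname{err}_I(\Upsilon)+4k\lambda\ln(2|\mathcal H|/\delta)\big).$$
*Here $\lambda$ is the maximum of $|\{\ell\in L:c\in W_\ell\subseteq W\}|$ over constants $c$ and sets $W$ of size at most $n$. In particular, $\lambda$ is at most the largest load.*

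*Proof.* Let $W$ be a uniform subset of $\mathcal C_\Gamma$ of size $w=\lfloor(1-\frac1{2k})n\rfloor$. The pair $(\mathcal C_\Upsilon,W)$ is again a uniform design. Let $f$ be the error score of $I$, and put $d=d_f(W,\mathcal C_\Upsilon)$ and $z=e^{1/(4k)}$. Theorem 5 gives $P[d\ge j]\le z^{-2j}$, so
$$\mathbb E[z^d]=1+(z-1)\sum_{j\ge1}z^{j-1}P[d\ge j]\le1+1/z\le2.$$
By Markov's inequality and the union bound, with probability at least $1-\delta$ over $(\Upsilon,\Gamma)$, every $I$ has $\mathbb E_W[z^d]\le2|\mathcal H|/\delta$. Jensen's inequality then gives $\mathbb E_W[d]\le4k\ln(2|\mathcal H|/\delta)$.

Fix such a pair of examples. For each $W$, let $D_W$ attain the minimum defining $d$. Among the false literals of $L$ whose supports lie in $W$, at most $\operatorname{err}_I(\Upsilon)$ have supports avoiding $D_W$. At most $\lambda d$ have supports meeting it. On the other hand, each support lies in $W$ with probability at least
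$$\Big(\frac{w-k+1}{u}\Big)^k\ge\Big(1-\frac3{4k}\Big)^k\Big(\frac nu\Big)^k\ge\frac14\Big(\frac nu\Big)^k.$$
Taking expectations over $W$ proves the claim. ∎

## 6 WHICH BOUNDS ARE POSSIBLE

### 6.1 A CHARACTERIZATION

Fix an equality-free theory $\Phi$ that has a non-empty model. An *error bound* $B$ assigns a non-negative number to each view. In this subsection, inference systems and error bounds are assumed invariant under renaming of constants.

**Definition 6 (Soundness).** Let $0<\rho,\delta<1$ and let $s\ge0$ be an integer. The pair $(I,B)$ is *$(\rho,\delta,s)$-sound* if, for every $\aleph$, every masking process $\kappa$ and every uniform design with $u\le\rho n$,
$$P\big[\operatorname{exc}_\Phi(\Upsilon)\le s\ \text{ and }\ |\mathcal F(I(\kappa(\Gamma)),\Gamma)|>B(\kappa(\Gamma))\big]\le\delta.$$

The case $s=0$ is the realizable setting of [12]. The next theorem reduces this statistical notion to a logical one.

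**Theorem 9.** *Let $I$ be any inference system.*

*(a) If $\rho^{t+1}\le\delta$, then $(I,B)$ is $(\rho,\delta,s)$-sound for $B(E)=\operatorname{risk}_{s+t}(I(E),E)$.*

*(b) Let $(I,B)$ be $(\rho,\delta,s)$-sound. Then $B(E)\ge\operatorname{risk}_j(I(E),E)$ for every view $E$ and every integer $j\ge0$ with $(\rho/4)^j>\delta$. If $\delta<1/4$, the same holds for every $j\ge1$ with $2j\ln(2j)\le\rho s$.*

*In particular, if $\rho^{t+1}\le\delta<(\rho/4)^t$, then $(I,B)$ is $(\rho,\delta,0)$-sound if and only if $B(E)\ge\operatorname{risk}_t(I(E),E)$ for all $E$.*

*Proof.* (a) By Theorem 5 and Lemma 1, $\operatorname{exc}_\Phi(\Gamma)\le\operatorname{exc}_\Phi(\Upsilon)+t$ with probability at least $1-\rho^{t+1}$. Suppose this holds and $\operatorname{exc}_\Phi(\Upsilon)\le s$. Then the restriction of $\Gamma$ to the domain of $\kappa(\Gamma)$ is one of the examples in the definition of $\operatorname{risk}_{s+t}$.

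(b) Suppose the inequality fails at $E$. Then $E$ is a view of an example $\Delta$ with $|\mathcal F(I(E),\Delta)|>B(E)$, and $\Delta-D\models\Phi$ for some $D$ of size $d\le j$. We may assume that the domain $\mathcal C$ of $\Delta$ is larger than $D$. Otherwise, add one constant whose own fragment satisfies $\Phi$.

For large $n$, let $u=\lfloor\rho n\rfloor$ and let $\mathcal C_\aleph$ have $n^3$ elements. Fix $x>0$. Choose a map $g:\mathcal C_\aleph\to\mathcal C$ under which each member of $D$ has $\lfloor xn^2\rfloor$ preimages, with the remaining elements spread evenly over $\mathcal C\setminus D$. Declare an atom true in $\aleph$ exactly when its image under $g$ is true in $\Delta$.

Since $\Phi$ is universal and equality-free, $\aleph-g^{-1}(D)\models\Phi$. Thus $\operatorname{exc}_\Phi(\Upsilon)\le|\mathcal C_\Upsilon\cap g^{-1}(D)|$. If $\mathcal C_\Gamma$ meets every fibre of $g$, then $\Gamma$ has a fragment isomorphic to $\Delta$. In that case let $\kappa$ show the corresponding copy of $E$. By invariance under renaming, the bound $B$ is then exceeded.

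As $n\to\infty$, the samples become indistinguishable from independent samples with replacement. Every fibre over $\mathcal C\setminus D$ is met with probability tending to one. The numbers of hits in the fibres over $D$ converge to independent Poisson variables, with mean $x$ in training and mean $\rho x$ in testing. The probability in Definition 6 therefore has lower limit at least
$$(1-e^{-\rho x})^d\,P[\operatorname{Poisson}(dx)\le s].$$

For $x=\ln2$, this is at least $((1-2^{-\rho})/2)^d\ge(\rho/4)^j$, because $1-2^{-\rho}\ge\rho/2$ by concavity. Under the second hypothesis on $j$, take $x=\ln(2j)/\rho$. The first factor is then at least $1/2$, and so is the second, by Markov's inequality and $dx\le s/2$. In both cases the lower limit exceeds $\delta$, contradicting soundness. ∎

For each $t\ge1$, the range giving an exact characterization is non-empty when $\rho<4^{-t}$. In general, for $s=0$, the sufficient and necessary numbers of exceptions are $\ln(1/\delta)/\ln(1/\rho)$ and $\ln(1/\delta)/\ln(4/\rho)$, up to rounding. Their ratio is at most three when $\rho\le1/2$. For fixed $\rho$ and large $s$, a gap of order $\ln s$ remains.

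### 6.2 THE NUMBER OF DELETIONS

**Proposition 10.** *Fix $0<\rho<1$, $\gamma>0$ and integers $b,T\ge1$. Let $j$ be sufficiently large in terms of $\rho$ and $\gamma$, and let $h\ge1$. For all sufficiently large $n$, with $u=\lfloor\rho n\rfloor$, there are a hidden example, a crawl with parameters $b$ and $T$, and a class of $h$ inference systems for which (2) with $t=bTj-1$ fails with probability at least*
$$1-\big(1-\rho^{(1+\gamma)j}\big)^h.$$
*The same holds for the uniform design with $t=j-1$.*

*Proof.* The proof is given in Appendix A. ∎

For $\delta\le1/2$, this probability exceeds $\delta$ whenever $h\rho^{(1+\gamma)j}\ge2\delta$. Hence, for a fixed size ratio, the value of $t$ in Theorem 7(a) is optimal up to a factor $1+o(1)$ as $|\mathcal H|/\delta\to\infty$. Taking $\rho=1/(1+\eta)$ shows that, in the same limit, the value in Theorem 7(b) is optimal up to an absolute constant.

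**Remark 11.** For one system and disjoint uniform samples, the exact worst case can be identified. Ahlswede and Khachatrian [1] proved that some largest family of $u$-subsets with pairwise intersections of size at least $j\le u$ has the form $\{S:|S\cap R|\ge j+r\}$, where $|R|=j+2r$. Put $j=t+1$. Let $\aleph$ have $n+u$ constants, let $p$ be false exactly on $R$, and apply forward chaining with the rule $\forall X\,p(X)$. Then (2) fails precisely on this family. By the proof of Theorem 5, no relational problem makes (2) fail more often than this attribute-value problem does.

## 7 SUMMARY OF RESULTS

We now return to the three problems from the introduction, and then compare our bounds with the earlier ones.

### 7.1 RESTRICTED INFERENCE SYSTEMS

In the setting of Theorem 9, the risk of a system's conclusions governs which bounds it admits. For definite rules and positive evidence, Proposition 4 identifies this risk with fragility.

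Short proofs are not sufficient for a useful bound. Take the rule of Example 1 and evidence in which one rare constant points to $m$ others. Any system that performs a single step of modus ponens labels all $m$. This includes unit propagation, $2$-entailment and the depth-bounded logics of [4]. These conclusions have $\operatorname{risk}_1=m$, so for $\delta<\rho/4$ every sound bound on this evidence is at least $m$.

Short proofs are not necessary either. Assume the uniform design with $u<n$. Assert an atom of a given $a$-ary predicate whenever it survives every deletion of at most $t$ constants other than its own. Having $t+1$ supports that are disjoint outside the atom is enough. Only atoms mentioning a deleted constant can then be lost. By Theorem 7, there are at most $\operatorname{err}_I(\Upsilon)+a\,t\,u^{a-1}$ errors, whatever the length of the proofs.

### 7.2 SPARSE DATA

If all loads are at most $\lambda$, Theorem 7 gives at most $\operatorname{err}_I(\Upsilon)+t\lambda$ errors. For a fixed size ratio, the excess over the training error does not grow with the domain.

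For instance, take $u=10^6$, $n=4u$, $|\mathcal H|=2^{100}$ and $\delta=2^{-10}$, so that $t=55$. Suppose recursive rules for a binary kinship predicate hold on $\Upsilon$, and every derivation stays inside one of a collection of disjoint families of at most ten people. Loads are then at most $100$, and we obtain at most $5{,}500$ errors. For $k=3$, the realizable bound of [12] on the expected number of errors exceeds $5\cdot10^{14}$, although there are only $10^{12}$ ground atoms.

### 7.3 OTHER SAMPLING DESIGNS

Independent sampling of edges is a crawl with $T=1$ and $b=2$. Snowball samples grown from independent seeds and capped at $b$ constants also have $T=1$. A random walk that restarts from a fixed seed distribution with probability $\zeta$ at each step has mixing time at most $\lceil(\ln2)/\zeta\rceil$. Theorem 7(b) covers these designs without correcting for their sampling bias. It also covers a single long walk without restarts, in terms of that walk's mixing time.

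### 7.4 RELATIONSHIP TO $k$-ENTAILMENT AND VOTING

Consider $k$-entailment restricted to one predicate of arity $a\le k$, with its witnessing sets as supports. A set of $n$ constants has at most $n^{k-1}$ subsets of size at most $k$ that contain a given constant. Each witnesses at most $k^a$ literals, so $\lambda\le k^an^{k-1}$ in Theorem 8. Section 4.2 of [12] shows that $\operatorname{err}_I(\Upsilon)\le(1-Q_{\Upsilon,k}(\Phi))n^kk^a$. Even with these worst-case estimates, for $4k^2\le n\le u$ we obtain
$$|\mathcal F(L,\Gamma)|\le4\Big(1-Q_{\Upsilon,k}(\Phi)+\frac{4k\ln(2|\mathcal H|/\delta)}{n}\Big)u^kk^a.$$
Up to constants, this is the high-probability bound of [12] with the square root removed from the deviation term. With bounded loads, that term shrinks by a further factor of order $n^{k-1}$. On dense test examples much larger than the training example, their bound for voting entailment can still be better than ours.

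## 8 RELATED WORK

The closest work is [12], from which we take the model and the questions. Kuželka, Wang and Schockaert [13] extend the estimation of fragment accuracies to classes of finite VC-dimension. Both papers control the fraction of small fragments that violate a rule. We control the number of constants responsible for the excess errors.

Reasoning with learned rules under PAC semantics goes back to Valiant [18]. It was developed by Juba [9] and, for first-order languages, by Belle and Juba [3] and Ge et al. [7]. These works use many independent examples. London et al. [14] obtain generalization from one example under weak dependence and a stability condition on the predictor. Keriven and Viegas [11] study single-graph generalization through transferability. Fragility is also a form of stability, but it is evaluated only at the observed evidence.

Talagrand [17, Theorem 2.3.4] proved a dimension-free bound on one-sided Hamming distance for two product measures of different densities on the Boolean cube. The phenomenon behind Theorem 5 is thus already present in his work. The reduction to intersecting families handles fixed sample sizes and the random threshold $f(\mathcal C_\Upsilon)$ without loss, and it identifies the extremal case.

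Lemma 3 establishes this phenomenon for Markov chains. The Hamming-distance inequalities of Marton [15] and Paulin [16], whose use of couplings we follow, give deviations that grow with the square root of the length of the run. Greedy steering by conditional probabilities also appears in algorithmic proofs of concentration [5]. Deleting a few elements to control an upper tail is the idea of the deletion method [8].

Robustness of derivations under deletions has been studied without a statistical model, as resilience of database queries [6] and through certificates for Horn reasoning under source failures [19]. Our theorems say how much robustness a PAC guarantee requires.

## 9 CONCLUSIONS

When the test sample is smaller than the training sample by a constant factor, the excess errors of any inference system from a finite class can be attributed to logarithmically many constants. This holds under uniform sampling and, with factors for the mixing time and the step size, under Markov chain sampling. It yields error bounds for unrestricted inference that remain informative on sparse data. For equality-free theories in the realizable uniform setting, models with a few exceptions also describe which bounds are possible.

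Several questions remain. The characterization has a logarithmic gap when the training example has exceptions, and it does not cover $u\ge n$. We assume that the training example is fully observed. Finally, for a fixed definite theory, the training error and the load bound are computable in polynomial time, but we have not addressed how to select a largest set of conclusions of given fragility.

## A OMITTED PROOFS

*Proof of Proposition 10.* Put $\mu=(1+\gamma/4)j/(1-\rho)$. Let $Z$ and $Z'$ be independent Poisson variables with means $\mu$ and $\rho\mu$. Comparing their probability mass functions term by term gives
$$P[Z'-Z=i]=\rho^i\,P[Z-Z'=i]\qquad(i\ge0).$$
The variable $Z-Z'$ has mean $(1+\gamma/4)j$ and variance $O(j)$. By Chebyshev's inequality, for large $j$ it lies in $[j,(1+\gamma/2)j]$ with probability at least $1/2$. Hence, for large $j$,
$$P[Z'-Z\ge j]\ge\tfrac12\rho^{(1+\gamma/2)j}>\rho^{(1+\gamma)j}.\tag{3}$$

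A random *symbol* consists of $h$ independent bits, each set with probability $\mu/n$, and an independent uniform tag from $\{1,\dots,n^3\}$. The states of the chain are words of $T$ symbols. A step discards the first symbol and appends a fresh one, so the mixing time is at most $T$. Take two independent stationary runs.

Each state reveals $b$ constants of its own. The unary predicate $p_i$ is false on these constants exactly when some symbol of the state has bit $i$ set. Let $I_i$ be forward chaining with the rule $\forall X\,p_i(X)$, and let $\mathcal H=\{I_1,\dots,I_h\}$.

Let $Z_i$ and $Z_i'$ count the symbols with bit $i$ set in the training run and in the test run. As $n\to\infty$, the pairs $(Z_i,Z_i')$ converge jointly to $h$ independent copies of $(Z,Z')$. With probability tending to one, all tags are distinct, and no symbol with a set bit lies within $T$ positions of another such symbol or of an end of its run. On this event, $\operatorname{err}_{I_i}(\Upsilon)=bTZ_i$.

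Take $E=(\emptyset,\mathcal C_\Gamma)$ and $L=I_i(E)$. On the same event $|\mathcal F(L,\Gamma)|=bTZ_i'$, while $\operatorname{frag}_t(L,I_i,E)\le t=bTj-1$. So (2) fails whenever $Z_i'-Z_i\ge j$ for some $i$. The claim follows from the strict inequality in (3).

For the uniform design, put $b=T=1$ and give each constant of $\aleph$ a pattern of $h$ bits. Take $\aleph$ large enough that the pattern frequencies are within total variation distance $o(1/n)$ of the distribution above, and that sampling with replacement repeats a constant with probability $o(1)$. The counts have the same limit, and the same argument applies. ∎
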